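\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\xf}{\mathbf x}
\newcommand{\yf}{\mathbf y}
\newcommand{\num}{\operatorname{int}}

\begin{document}

\title{A short proof of the complexity bounds for $\beta$-expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
Abadie and Boelcskei state that, for almost every $\beta\in(1,2)$, the
Kolmogorov complexity relative to $\beta$ of every $\beta$-expansion of a number
in $[0,1]$ exceeds that of its binary expansion at an asymptotic rate between
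$0$ and $\log_\beta(2/\beta)$. We give a short, self-contained proof. The upper
bound requires counting the expansions of \emph{every} point. To our knowledge,
this count was previously available only through Shmerkin's theorem on $L^q$
dimensions. We obtain it from transversality and Jensen's inequality, by
induction on moments. We also give short proofs of their bound for algebraic
bases and of their results for Pisot bases.

\tableofcontents

\section{Introduction}

Changing from one integer base to another essentially preserves the algorithmic
complexity of the digits of a real number \cite[Theorem 3]{Sta}. In a base
$\beta\in(1,2)$, a number typically has many expansions, and the choice among
them carries information of its own. Abadie and Boelcskei \cite{AB} bound this
additional information. Their result for almost all bases is the only one that
needs more than classical counting and algebra, and we call it the main theorem.
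We prove it by elementary means. We then prove the other theorems announced in
\cite[Sections 1.5 and 1.6]{AB}, each in a few lines. No result of \cite{AB},
and no theorem on Bernoulli convolutions, is used in the proofs.

\subsection{Notation}

We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. A word is a finite binary
string, $|x|$ is the length of the word $x$, and $uv$ is the concatenation of
$u$ and $v$. Infinite binary sequences are set in bold, and $\xf_{1:m}$ is the
prefix of $\xf$ of length $m$. ``Almost all'' refers to Lebesgue measure.

\subsection{$\beta$-expansions and their number}

Let $\beta\in(1,2)$. A sequence $\xf\in\{0,1\}^\N$ is a $\beta$-expansion of $s$
if $s=\sum_i\xf_i\beta^{-i}$. In any base, the lexicographically largest
expansion is called greedy. To a word $x$ of length $m$ we attach a value and an
interval,
\[
 \pi_\beta(x):=\sum_{i=1}^m x_i\beta^{-i},\qquad
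 I_\beta(x):=\Big[\pi_\beta(x),\ \pi_\beta(x)+\frac{\beta^{-m}}{\beta-1}\Big].
\]
These satisfy $I_\beta(u)=I_\beta(u0)\cup I_\beta(u1)$ and
\begin{equation}\label{eq:nest}
 I_\beta(uv)=\pi_\beta(u)+\beta^{-|u|}I_\beta(v)\subseteq I_\beta(u).
\end{equation}
The prefixes of length $m$ of the $\beta$-expansions of $s$ therefore form the
set
\[
 \Sigma_\beta(s,m):=\{x\in\{0,1\}^m: s\in I_\beta(x)\}.
\]
Put $F_\beta(m):=\max_{s\in\R}\#\Sigma_\beta(s,m)$. We record three facts.
\begin{enumerate}[label=(F\arabic*)]
 \item\label{F1} By \eqref{eq:nest}, $F_\beta(m+m')\le F_\beta(m)F_\beta(m')$.
 Hence we may define
 \[
  \rho_\beta:=\lim_{m\to\infty}F_\beta(m)^{1/m}=\inf_{m\in\N}F_\beta(m)^{1/m}.
 \]
 \item\label{F2} Each of the $2^m$ intervals $I_\beta(x)$ occupies a fraction
 $\beta^{-m}$ of $[0,1/(\beta-1)]$. Averaging over $s$ gives
 $\rho_\beta\ge2/\beta$.
 \item\label{F3} For $p\in\N$, at most $pF_\beta(m)$ words of length $m$ have
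 their value in a given interval of length at most $p\beta^{-m}/(\beta-1)$. For
 $p=1$ this is the definition of $F_\beta$, and in general we subdivide.
\end{enumerate}

\subsection{Algorithmic complexity}

Fix a universal oracle machine. Let $K[x|\beta]$ be the length of a shortest
program that outputs $x$ when the oracle is the greedy binary expansion of
$\beta-1$; see \cite[Chapter 2]{LV} for background. The precision of $n$ binary
digits corresponds to $n(\beta):=\lceil n\log_\beta2\rceil$ digits in base
$\beta$.

\begin{definition}[{\cite[Section 1.4]{AB}}]\label{def:delta}
Let $\Omega_\beta$ be the set of $\beta$-expansions of numbers in $[0,1]$. For
$\xf\in\Omega_\beta$, let $\yf$ be the greedy binary expansion of the same
number. We denote by $\underline\Delta_\beta(\xf)$ and $\bar\Delta_\beta(\xf)$
the lower and upper limits, as $n\to\infty$, of
\[
 \frac{K[\xf_{1:n(\beta)}|\beta]-K[\yf_{1:n}|\beta]}{n}.
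\]
\end{definition}

\subsection{Main results}

The main theorem reads as follows.

\begin{theorem}[{\cite[Section 1.5]{AB}}]\label{thm:main}
For almost all $\beta\in(1,2)$,
\[
 0\le\underline\Delta_\beta(\xf)\le\bar\Delta_\beta(\xf)
 \le\log_\beta\Big(\frac2\beta\Big)
 \qquad\text{for all }\xf\in\Omega_\beta.
\]
The lower bound holds for every $\beta\in(1,2)$.
\end{theorem}

\noindent Its substance is a counting statement.

\begin{theorem}\label{thm:count}
For almost all $\beta\in(1,2)$, $\rho_\beta=2/\beta$.
\end{theorem}

\noindent The next identity shows that the two theorems are equivalent, so that
any proof of the first must establish the second. It also shows that the upper
bound is attained.

\begin{proposition}\label{prop:exact}
For every $\beta\in(1,2)$,
$\max_{\xf\in\Omega_\beta}\bar\Delta_\beta(\xf)=\log_\beta\rho_\beta$.
\end{proposition}

Earlier work approaches this count through the Bernoulli convolution
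$\nu_\beta$, the law of $\sum_i\xf_i\beta^{-i}$ for independent fair digits.
With $\delta=\beta^{-m}/(\beta-1)$, one has
\begin{equation}\label{eq:nu}
 \#\Sigma_\beta(s,m)\le2^m\nu_\beta([s-\delta,s+\delta])\le3F_\beta(m).
\end{equation}
The argument in \cite[Section 4.1]{AB}, modelled on \cite{Kem}, invokes
Solomyak's theorem \cite{Sol} that $\nu_\beta$ has a density for almost all
$\beta$. It then uses that the averages of the density near $s$ converge to its
value at $s$. This is guaranteed only for almost all $s$, whereas
Theorem~\ref{thm:main} concerns all $s$. A bounded density would suffice, and is
available for almost all $\beta<\sqrt2$, but we know of no such result for
almost all $\beta>\sqrt2$.

The step can be repaired with a theorem of Shmerkin \cite[Theorem 1.5]{Shm}:
for $\beta$ outside a set of Hausdorff dimension zero and for every
$\varepsilon>0$, one has
$\nu_\beta([s-\delta,s+\delta])=O_{\beta,\varepsilon}(\delta^{1-\varepsilon})$
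uniformly in $s$. By \eqref{eq:nu}, Theorem~\ref{thm:count} is a consequence of
this, and we claim novelty only for its proof. Shmerkin's proof rests on an
inverse theorem for $L^q$ norms of convolutions, derived from the asymmetric
Balog--Szemer\'edi--Gowers theorem and work of Bourgain. It is the only earlier
route to Theorem~\ref{thm:count} that we know of, and recent bounds on the
codings of every point of a self-similar set still use it
\cite[Proposition 1.4]{SX}.

Our proof gives an exceptional set of measure zero, as Theorem~\ref{thm:main}
requires, and does not recover Shmerkin's bound on its dimension. Let $N(x)$ be
the number of words of length $|x|$ whose interval meets $I_\beta(x)$. The proof
has three steps.
\begin{enumerate}[label=(\alph*)]
 \item For a fixed word $x$, we bound the average of $N(x)$ over the base. This
 is the transversality method of \cite{PoS,Sol}. The two parameter ranges, the
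 deletion of every third digit and the passage from $\beta^2$ to $\beta$ follow
 Peres and Solomyak \cite{PS}.
 \item For almost every base, the bound then holds on average for all product
 weights with integer values at once, because these are countable. The weight
 may thus be chosen after the base. The use of a countable family to this end is
 the idea behind the universal projection theorem of B\'ar\'any, Simon and
 \'Spiewak \cite[Theorem 2.7]{BSS}, the work closest to ours in method.
 \item We choose the weight $N^q$. Jensen's inequality then bounds the
 $(q+1)$-th moment of $N$ in terms of the $q$-th, and high moments control the
 maximum. Weights of this kind are familiar from multifractal analysis, but we
 have not found this induction in the literature.
\end{enumerate}

We turn to algebraic $\beta$. Let $P_\beta\in\Z[X]$ be its primitive minimal
polynomial, with leading coefficient $L_\beta>0$. Let $G_\beta$ be the set of
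the other roots of $P_\beta$, and put
\[
 H_\beta:=L_\beta\prod_{\alpha\in G_\beta}\max\{1,|\alpha|\}.
\]
Let $M_\beta(x)$ be the lexicographically largest word with the same length and
value as $x$. The words $M_\beta(\xf_{1:m})$ need not be prefixes of one
another: for the golden ratio, $M_\beta(01)=01$ and $M_\beta(011)=100$. So
$\underline\Delta_\beta(M_\beta\xf)$ and $\bar\Delta_\beta(M_\beta\xf)$ are to
be read, as in the proofs of \cite{AB}, with $M_\beta(\xf_{1:n(\beta)})$ in
place of $\xf_{1:n(\beta)}$ in Definition~\ref{def:delta}.

\begin{theorem}[{\cite[Section 1.5]{AB}}]\label{thm:alg}
Let $\beta\in(1,2)$ be algebraic. For all $\xf\in\Omega_\beta$,
\[
 0\le\underline\Delta_\beta(M_\beta\xf)\le\bar\Delta_\beta(M_\beta\xf)
 \le\log_\beta H_\beta.
\]
\end{theorem}

\subsection{Application: the output of an A/D converter}

An A/D converter with an imprecise comparator can produce a valid
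$\beta$-expansion of its input, but does not control which one \cite{DDGV}.
Two results in \cite[Section 1.6]{AB} address this when $\beta$ is a Pisot
number, that is, when $L_\beta=1$ and $|\alpha|<1$ for all $\alpha\in G_\beta$.
The first limits the number of outputs of low complexity. It is proved in
\cite[Section 6]{AB} by reconstructing the random choices of the converter. A
direct count is shorter and works in every base.

\begin{theorem}\label{thm:dist}
For every $\beta\in(1,2)$ there is $C_\beta\in\N$ with the following property.
If $s\in[0,1]$ has greedy binary expansion $\yf$, then for all $n\ge2$ and
$k\in\N_0$,
\[
 \#\{x\in\Sigma_\beta(s,n(\beta)):K[x|\beta]\le K[\yf_{1:n}|\beta]+k\}
 \le2^kn^{C_\beta}.
\]
\end{theorem}

\noindent The condition $n\ge2$, implicit in the asymptotic estimates of
\cite{AB}, lets the power of $n$ absorb constants. The second result says that
the output can be normalised quickly.

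\begin{theorem}[{\cite[Section 5]{AB}}]\label{thm:fast}
If $\beta\in(1,2)$ is a Pisot number, then $M_\beta$ is computable in linear
time.
\end{theorem}

\subsection{Organisation of the paper}

Section~\ref{sec:base} compares the two bases and gives the lower bound.
Section~\ref{sec:count} contains the new argument and proves
Theorem~\ref{thm:count}. Theorems~\ref{thm:main} and~\ref{thm:alg} follow in
Section~\ref{sec:upper}. Section~\ref{sec:fast} proves Theorem~\ref{thm:fast},
and Section~\ref{sec:dist} proves Theorem~\ref{thm:dist} and
Proposition~\ref{prop:exact}.

\section{Change of base and the lower bound}\label{sec:base}

This section reduces statements on complexity to counting. As in
\cite{Sta,AB}, we describe a word by its position in a computable list. Fix
$\beta\in(1,2)$. All algorithms have the oracle for $\beta$, and implied
constants may depend on $\beta$ and on the machine. Let $n\ge2$ and
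$m=n(\beta)$, so that $2^{-n}/\beta<\beta^{-m}\le2^{-n}$.

The map $n\mapsto m$ is strictly increasing and computable. Indeed, either
$\log_\beta2$ is rational, or $n\log_\beta2$ is never an integer and its ceiling
can be found by approximation. From $x\in\{0,1\}^m$ we can therefore compute
$n$, and then an integer $R(x)$ with $|R(x)-2^n\pi_\beta(x)|\le1$.

\begin{definition}
Let $D:=\lceil1/(\beta-1)\rceil+1$. For $y\in\{0,1\}^n$, put
$\num(y):=\sum_iy_i2^{n-i}$ and
\[
 B(y):=\{x\in\{0,1\}^m:|R(x)-\num(y)|\le D\}.
\]
\end{definition}

The list $B(y)$ is computable from $y$, and the values of its elements lie in an
interval of length $2(D+1)2^{-n}=O(\beta^{-m})$. If $\yf$ is a binary expansion
of $s\in[0,1]$, then
\begin{equation}\label{eq:list}
 \Sigma_\beta(s,m)\subseteq B(\yf_{1:n}),
\end{equation}
because $0\le2^ns-\num(\yf_{1:n})\le1$ and
$0\le2^n(s-\pi_\beta(x))\le1/(\beta-1)$ for $x\in\Sigma_\beta(s,m)$.

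\begin{lemma}\label{lem:K}
Fix a decidable set $E$ of words. For all $y\in\{0,1\}^n$ and
$x\in B(y)\cap E$,
\[
 -O(1)\le K[x|\beta]-K[y|\beta]\le\log_2\#(B(y)\cap E)+O(\log n).
\]
\end{lemma}

\begin{proof}
The word $y$ is computable from $x$ and the bounded integer $R(x)-\num(y)$. The
word $x$ is computable from $y$ and its position in $B(y)\cap E$. This position
has at most $m$ bits, so $O(\log n)$ further bits separate it from a program for
$y$.
\end{proof}

\noindent Taking all words for $E$ and using \eqref{eq:list} gives the lower
bound.

\begin{corollary}\label{cor:lower}
For every $\beta\in(1,2)$ and $\xf\in\Omega_\beta$,
$\underline\Delta_\beta(\xf)\ge0$.
\end{corollary}

\section{Counting the $\beta$-expansions of every point}\label{sec:count}

We now prove Theorem~\ref{thm:count}. Bases below $\sqrt2$ are reduced to larger
ones at the end. Until then we write $t=1/\beta$ and take $t\in J$, in one of
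the following two settings:
\begin{enumerate}[label=(\roman*)]
 \item $J=(2^{-1},2^{-2/3})$, \ $S=\N$, \ $d=1$;
 \item $J=(2^{-2/3},2^{-1/2})$, \ $S=\N\setminus3\N$, \ $d=2/3$.
\end{enumerate}
In both, $d$ is the density of $S$, and $2^dt\ge1$ on $J$.

\begin{definition}
For $m\in3\N$, let $X_m$ be the set of the $2^{dm}$ words of length $m$ whose
digits outside $S$ are zero. Two words $x,z\in X_m$ are \emph{neighbours} if
$I_\beta(x)\cap I_\beta(z)\ne\emptyset$. Let $N_t(x)$ be the number of
neighbours of $x$, including $x$ itself.
\end{definition}

\subsection{Averaging over the base}

\begin{lemma}\label{lem:trans}
There is an absolute constant $C$ such that, for all $b\in J$, $m\in3\N$ and
$x\in X_m$,
\[
 \int_{J\cap(0,b]}N_t(x)\,dt\le Cm(2^db)^m.
\]
\end{lemma}

\begin{proof}
Let $z\in X_m$ first differ from $x$ at position $j$. Then $j\in S$ and
\[
 \pi_\beta(x)-\pi_\beta(z)=\pm t^jf(t),\qquad f(t)=1+\sum_{i\ge1}a_it^i,
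\]
where $f$ is a polynomial, $|a_i|\le1$, and $a_i=0$ if $i+j\notin S$. We claim
that $\phi(t):=t^{-4}f(t)$ satisfies $\phi'\le-0.04$ on $J$. Since
\[
 -t^5\phi'(t)=4+\sum_{i\ge1}(4-i)a_it^i,
\]
it suffices to show that $\sigma:=\sum_{i\ge1}|(4-i)a_i|\,t^i\le3.96$. We
compare $\sigma$ with
\[
 \Phi(t):=\sum_{i\ge1}|4-i|\,t^i=3t+2t^2+t^3+\frac{t^5}{(1-t)^2}.
\]
In setting (i), $\sigma\le\Phi(0.63)<3.7$. In setting (ii), put
$\tau=2^{-1/2}$, so that $\Phi(\tau)=2+5\tau$. If $j\equiv2\pmod3$, then
$a_1=0$ and $\sigma\le2+2\tau<3.5$. If $j\equiv1\pmod3$, then
$a_2=a_5=a_8=a_{11}=0$ and
\[
 \sigma\le\Phi(\tau)-2\tau^2-\tau^5-4\tau^8-7\tau^{11}
 =\tfrac34+\tfrac{145}{32}\tau<3.96.
\]
This proves the claim.

If $x$ and $z$ are neighbours at a parameter $t\le b$, then
$t^j|f(t)|\le t^{m+1}/(1-t)$, so $|\phi(t)|\le32b^{m-j}$. By the claim, such
$t\in J$ form a set of measure $O(b^{m-j})$. As $m\in3\N$, at most $2^{d(m-j)}$
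words of $X_m$ first differ from $x$ at position $j$. The integral is therefore
at most $1+\sum_{j=1}^mO\big((2^db)^{m-j}\big)$, and $2^db\ge1$.
\end{proof}

For $\ell\in3\N$, the words of $X_{\ell r}$ are the concatenations
$u_1\cdots u_r$ of words of $X_\ell$. We extend a weight $w:X_\ell\to\N$ to them
by $w^{\otimes r}(u_1\cdots u_r):=w(u_1)\cdots w(u_r)$. The total weight of
$X_{\ell r}$ is $\|w\|^r$, where $\|w\|:=\sum_{u\in X_\ell}w(u)$.

\begin{lemma}\label{lem:weights}
For almost all $t\in J$, the following holds for every $\ell\in3\N$ and every
$w:X_\ell\to\N$:
\[
 \liminf_{r\to\infty}
 \Big(\sum_{z\in X_{\ell r}}w^{\otimes r}(z)N_t(z)\Big)^{1/r}
 \le(2^dt)^\ell\|w\|.
\]
\end{lemma}

\begin{proof}
Fix $\ell$, $w$ and a rational $b\in J$. By Lemma~\ref{lem:trans}, the function
\[
 t\longmapsto\frac1{r\,(2^db)^{\ell r}\|w\|^r}
 \sum_{z\in X_{\ell r}}w^{\otimes r}(z)N_t(z)
\]
has integral at most $C\ell$ over $J\cap(0,b]$. By Fatou's lemma, its lower
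limit as $r\to\infty$ is finite for almost all $t$ in this set. Taking $r$-th
roots gives the required inequality with $b$ in place of $t$ on the right.
There are countably many triples $(\ell,w,b)$. Discard all their null sets, and
let $b$ decrease to $t$.
\end{proof}

\subsection{From one moment to the next}

For $q\in\N_0$ and $m\in3\N$, put $Z_q(m):=\sum_{x\in X_m}N_t(x)^q$. The next
lemma holds at every parameter. It bounds $Z_{q+1}$ by a sum of the kind just
estimated.

\begin{lemma}\label{lem:moment}
Let $t\in J$, $q\in\N_0$ and $\ell\in3\N$, and put $w(u):=N_t(u)^q$ for
$u\in X_\ell$. For all $r\in\N$,
\[
 Z_{q+1}(\ell r)\le2^q\sum_{z\in X_{\ell r}}w^{\otimes r}(z)N_t(z).
\]
\end{lemma}

\begin{proof}
Write $W(u_1\cdots u_r):=N_t(u_1)\cdots N_t(u_r)$ for $u_i\in X_\ell$, so that
$w^{\otimes r}=W^q$.
\begin{enumerate}[label=(\alph*)]
 \item We first prove an inequality of Kraft type: for every $s\in\R$,
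 \begin{equation}\label{eq:kraft}
  \sum_{z\in X_{\ell r}\,:\,s\in I_\beta(z)}\frac1{W(z)}\le1.
 \end{equation}
 We use induction on $r$, starting from $r=0$, where the only word is empty and
 has $W=1$. Let $U:=\{u\in X_\ell:s\in I_\beta(u)\}$. If $z=uv$ with
 $u\in X_\ell$ occurs in the sum, then \eqref{eq:nest} gives $u\in U$ and
 $\beta^\ell(s-\pi_\beta(u))\in I_\beta(v)$. By the induction hypothesis, the
 sum is at most $\sum_{u\in U}1/N_t(u)$. Any two words of $U$ are neighbours, so
 $N_t(u)\ge\#U$ for $u\in U$. This proves \eqref{eq:kraft}.
 \item Fix $x\in X_{\ell r}$, and write $z\sim x$ for its neighbours. All
 intervals involved have the same length, so each $I_\beta(z)$ with $z\sim x$
 contains an endpoint of $I_\beta(x)$. Hence $\sum_{z\sim x}1/W(z)\le2$ by
 \eqref{eq:kraft}. Jensen's inequality for the convex function
 $a\mapsto a^{-q}$ gives
 \[
  \frac1{N_t(x)}\sum_{z\sim x}W(z)^q
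  \ge\Big(\frac1{N_t(x)}\sum_{z\sim x}\frac1{W(z)}\Big)^{-q}
  \ge\Big(\frac{N_t(x)}2\Big)^q.
 \]
 Thus $N_t(x)^{q+1}\le2^q\sum_{z\sim x}W(z)^q$. Now sum over $x$. Each $z$
 occurs $N_t(z)$ times.\qedhere
\end{enumerate}
\end{proof}

\subsection{The growth rate for almost all bases}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
By \ref{F2}, we need only show that $\rho_\beta\le2/\beta$.
\begin{enumerate}[label=(\alph*)]
 \item Let $t\in J$ be as in Lemma~\ref{lem:weights}, and put
 $\zeta_q:=\inf_{\ell\in3\N}Z_q(\ell)^{1/\ell}$. The weight in
 Lemma~\ref{lem:moment} depends on $t$, but it takes values in $\N$, so
 Lemma~\ref{lem:weights} covers it. As $\|w\|=Z_q(\ell)$, we get
 \[
  \zeta_{q+1}^{\,\ell}\le\liminf_{r\to\infty}Z_{q+1}(\ell r)^{1/r}
  \le(2^dt)^\ell Z_q(\ell)\qquad\text{for all }\ell\in3\N.
 \]
 Hence $\zeta_{q+1}\le2^dt\,\zeta_q$. Since $\zeta_0=2^d$, it follows that
 $\zeta_q\le2^d(2^dt)^q$.
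 \item Sort the words of $\Sigma_\beta(s,\ell)$ into at most $2^{(1-d)\ell}$
 classes according to their digits outside $S$. Within a class, setting these
 digits to zero translates all the intervals by the same amount. It therefore
 produces distinct words of $X_\ell$, any two of which are neighbours. So, for
 $q\ge1$,
 \[
  F_\beta(\ell)\le2^{(1-d)\ell}\max_{u\in X_\ell}N_t(u)
  \le2^{(1-d)\ell}Z_q(\ell)^{1/q}.
 \]
 By \ref{F1}, $\rho_\beta\le2^{1-d}\zeta_q^{1/q}\le2^{d/q}\cdot2t$. Letting
 $q\to\infty$ in both settings proves the theorem on $(\sqrt2,2)$.
 \item Let $\beta<\sqrt2$. Once the odd digits of a word of
 $\Sigma_\beta(s,2m)$ are fixed, its even digits form a word whose value in base
 $\beta^2$ lies in a given interval of length
 \[
  \frac{\beta^{-2m}}{\beta-1}\le3\,\frac{(\beta^2)^{-m}}{\beta^2-1}.
 \]
 By \ref{F3}, $F_\beta(2m)\le3\cdot2^mF_{\beta^2}(m)$, so
 $\rho_\beta^2\le2\rho_{\beta^2}$. The bound for $\beta^2$ thus implies the
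 bound for $\beta$. Taking square roots preserves null sets, so the theorem
 extends by induction to each interval $(2^{1/2^{k+1}},2^{1/2^k})$,
 $k\in\N$.\qedhere
\end{enumerate}
\end{proof}

\section{The upper bounds}\label{sec:upper}

Both upper bounds follow from Lemma~\ref{lem:K}, with different choices of $E$.
We return to the notation $m=n(\beta)$.

\subsection{Almost all bases}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The values of the words of $B(y)$ lie in an interval of length $O(\beta^{-m})$,
so $\#B(y)=O(F_\beta(m))$ by \ref{F3}. Take all words for $E$. For every
$\beta\in(1,2)$ and $\xf\in\Omega_\beta$, \eqref{eq:list} and Lemma~\ref{lem:K}
give
\begin{equation}\label{eq:upper}
 \bar\Delta_\beta(\xf)\le\lim_{n\to\infty}\frac{\log_2F_\beta(n(\beta))}n
 =\log_\beta\rho_\beta.
\end{equation}
Theorem~\ref{thm:count} and Corollary~\ref{cor:lower} complete the proof.
\end{proof}

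\subsection{Algebraic bases}

Here we use Garsia's separation argument \cite[Lemma 1.51]{Gar}, as
\cite{AB} does. Let $\beta$ be algebraic and let $A\in\Z[X]$ satisfy
$A(\beta)\ne0$. Since $P_\beta$ is irreducible, it shares no root with $A$, so
their resultant is a nonzero integer. The product formula for the resultant
\cite[Section IV.8]{Lang} gives
\begin{equation}\label{eq:res}
 L_\beta^{\deg A}\,|A(\beta)|\prod_{\alpha\in G_\beta}|A(\alpha)|\ge1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
For $x,z\in\{0,1\}^m$, put $A(X):=\sum_i(x_i-z_i)X^{m-i}$, so that
$\pi_\beta(x)-\pi_\beta(z)=\beta^{-m}A(\beta)$. The two values agree exactly
when $P_\beta$ divides $A$. Hence $E:=\{x:M_\beta(x)=x\}$ is decidable.

Let $g:=\#G_\beta$. Since $|A(\alpha)|\le m\max\{1,|\alpha|\}^m$, inequality
\eqref{eq:res} shows that distinct values differ by at least
$\beta^{-m}m^{-g}H_\beta^{-m}$. Distinct words of $E$ of length $m$ have
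distinct values, so $\#(B(y)\cap E)=O(m^gH_\beta^m)$. Finally,
$M_\beta(\xf_{1:m})$ has the same interval as $\xf_{1:m}$, so it lies in
$B(\yf_{1:n})\cap E$ by \eqref{eq:list}. Both bounds now follow from
Lemma~\ref{lem:K}.
\end{proof}

\begin{corollary}[{\cite[Section 1.5]{AB}}]
Let $\beta\in(1,2)$ be algebraic and $\xf\in\Omega_\beta$.
\begin{enumerate}[label=(\alph*)]
 \item If $|P_\beta(0)|\ge2$, then $\bar\Delta_\beta(\xf)\le\log_\beta H_\beta$.
 \item If $\beta$ is a Pisot number, then
 $\underline\Delta_\beta(M_\beta\xf)=\bar\Delta_\beta(M_\beta\xf)=0$. If
 moreover $\xf$ is greedy, then
 $\underline\Delta_\beta(\xf)=\bar\Delta_\beta(\xf)=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), Gauss's lemma shows that $P_\beta$ divides no integer polynomial whose
lowest nonzero coefficient is $\pm1$, so $M_\beta$ is the identity. In (b),
$H_\beta=1$. A prefix of a greedy expansion is fixed by $M_\beta$, since
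otherwise replacing it by its image would give a larger expansion of the same
number.
\end{proof}

\section{A two-pass algorithm for Pisot bases}\label{sec:fast}

In a Pisot base, a finite automaton recognises whether two words have the same
value. This is due to Frougny \cite{Fro}. We include the construction and read
the algorithm off from it.

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Let $Q$ be the set of the numbers $A(\beta)$ of modulus at most $1/(\beta-1)$,
where $A$ ranges over the polynomials with coefficients in $\{-1,0,1\}$. By
\eqref{eq:res}, applied to the difference of two such polynomials, distinct
elements of $Q$ differ by at least
$\prod_{\alpha\in G_\beta}\frac{1-|\alpha|}2$. So $Q$ is finite.

Let $x\in\{0,1\}^m$ be the input. A word $z\in\{0,1\}^m$ determines a path
\[
 e_0=0,\qquad e_i=\beta e_{i-1}+x_i-z_i,
\]
and $\pi_\beta(z)=\pi_\beta(x)$ exactly when $e_m=0$. In that case
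$e_i=\sum_{h>i}(z_h-x_h)\beta^{i-h}$ has modulus at most $1/(\beta-1)$, so the
path stays in $Q$. We find the largest such $z$ in two passes.
\begin{enumerate}[label=(\alph*)]
 \item From right to left, compute $Q_m:=\{0\}$ and
 \[
  Q_{i-1}:=\{e\in Q:\beta e+x_i-c\in Q_i\text{ for some }c\in\{0,1\}\}.
 \]
 Thus $Q_i$ consists of the states at time $i$ from which a path in $Q$ reaches
 $0$ at time $m$. The choice $z=x$ shows that $0\in Q_0$.
 \item From left to right, set $z_i=1$ if $\beta e_{i-1}+x_i-1\in Q_i$, and
 $z_i=0$ otherwise.
\end{enumerate}
Each $z_i$ is the largest digit that admits a completion, so $z=M_\beta(x)$.
Each of the $2m$ steps consults a finite table that depends only on $\beta$. The
running time is therefore linear, even on a Turing machine.
\end{proof}

\section{Expansions of low and of high complexity}\label{sec:dist}

We finish by counting the words of low complexity in $B(y)$, and deduce that
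\eqref{eq:upper} is attained. Here $\beta\in(1,2)$ is arbitrary and
$m=n(\beta)$.

\subsection{The number of expansions of low complexity}

The next proof is the counting argument behind the Kolmogorov--Levin theorem on
symmetry of information \cite[Theorem 2.8.2]{LV}.

\begin{lemma}\label{lem:dist}
There is $C_\beta\in\N$ such that, for all $n\ge2$, $y\in\{0,1\}^n$ and
$k\in\N_0$, at most $2^kn^{C_\beta}$ words $x\in B(y)$ satisfy
$K[x|\beta]\le K[y|\beta]+k$.
\end{lemma}

\begin{proof}
We may assume that there is such a word and, as $\#B(y)\le2^m$, that $k\le m$.
Put $a:=K[y|\beta]+k$, and let the number of these words lie in
$[2^j,2^{j+1})$, with $j\in\N_0$. Then $a,j=O(n)$. Consider the words
$y'\in\{0,1\}^n$ for which $B(y')$ contains at least $2^j$ words of complexity
at most $a$. They include $y$, and they can be enumerated from $n,a,j$. Fewer
than $2^{a+1}$ words have complexity at most $a$, and each lies in at most
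$2D+1$ lists. So at most $(2D+1)2^{a+1-j}$ words $y'$ are enumerated.
Describing $y$ by its position in the enumeration gives
$K[y|\beta]\le a-j+O(\log n)$, that is, $j\le k+O(\log n)$.
\end{proof}

\noindent Together with \eqref{eq:list}, this proves Theorem~\ref{thm:dist}.

\subsection{The upper bound is attained}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
By \eqref{eq:upper}, it suffices to construct $\xf\in\Omega_\beta$ with
$\bar\Delta_\beta(\xf)\ge\log_\beta\rho_\beta$. Let $u$ be a word with
$I_\beta(u)\subseteq[0,1]$, such as a long block of zeros, and let
$0<\theta<\log_\beta\rho_\beta$. Take $n$ large.

By \eqref{eq:nest} and \ref{F1}, there is $s'\in I_\beta(u)$ such that at least
$\rho_\beta^{m-|u|}$ words of $\Sigma_\beta(s',m)$ extend $u$. By
\eqref{eq:list}, they all lie in one list $B(y')$. For large $n$ their number
exceeds $2^{\lceil\theta n\rceil}n^{C_\beta}$. By Lemma~\ref{lem:dist}, one of
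them, $u'$, satisfies $K[u'|\beta]>K[y'|\beta]+\theta n$.

Any sequence $\xf$ extending $u'$ lies in $\Omega_\beta$, and the corresponding
binary expansion $\yf$ has $u'\in B(\yf_{1:n})$. Hence
$|\num(\yf_{1:n})-\num(y')|\le2D$, so
$K[\yf_{1:n}|\beta]\le K[y'|\beta]+O(1)$ and
\[
 K[\xf_{1:m}|\beta]-K[\yf_{1:n}|\beta]\ge\theta n-O(1).
\]
Repeat the construction with $u'$ in place of $u$, letting $\theta$ increase to
$\log_\beta\rho_\beta$. The nested words obtained define the required $\xf$.
\end{proof}

\end{document}
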